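# An Elementary Proof of the Optimality of Nuclear-norm-based Matrix Completion under Smooth Non-linear Structure

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nuclear-norm penalization was designed for low-rank matrices, yet Xiang, Zhang, Wang, Shojaie and Simon (2021) showed that it is also minimax rate optimal, up to a logarithm, when the rows lie on a smooth low-dimensional manifold. We give a short, self-contained proof of both their upper and lower bounds. The oracle inequality follows by placing the estimator and the true matrix in one small Euclidean ball. The sampling error is controlled by comparison with a scalar sum. The lower bound is proved one entry at a time. No subdifferential calculus, matrix concentration inequality, packing set or information inequality is needed. The resulting statements are slightly stronger than the original ones.

## 1. Introduction

Matrix completion is the task of estimating a matrix $M\in\mathbb R^{n\times p}$ from $N$ noisy observations of randomly chosen entries. Some structure must be assumed, and the usual choice is low rank. In that setting, Koltchinskii et al. (2011) proved that a nuclear-norm penalized estimator is rate optimal up to a logarithm.

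Often a non-linear model is more plausible, in which each row is a smooth function of a few latent variables. Chatterjee (2015) proved that singular value thresholding is consistent in such models, and Xu (2018) obtained rates for smooth graphons. Xiang et al. (2021) then established optimality. With $K$ latent variables and $L$ bounded derivatives, they showed that the estimator of Koltchinskii et al. has mean squared error of order $[(n\vee p)\log(n+p)/N]^{2L/(2L+K)}$. They also showed that, for fixed $n/p$ and a wide range of $N$, no estimator improves on this by more than the logarithmic factor.

Their upper bound follows the argument of Koltchinskii et al., using the subdifferential of the nuclear norm and two matrix Bernstein inequalities. Their lower bound combines Riemann-sum estimates for bump functions, the Varshamov–Gilbert bound and Fano's inequality. We know of no other proof of the full result. Short perturbation arguments are available for singular value thresholding (Xu, 2018; Rigollet and Hütter, 2023), but they lose the leading constant one in the oracle inequality and still need a bound on the norm of the noise.

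In this manuscript, we replace each of the three main steps by a direct argument.

(i) For the deterministic error bound, we exhibit a ball containing both $\widehat M$ and $M$ and compute its diameter. This gives the exact worst-case error.

(ii) For the noise, we use the fact that a mask matrix sends each basis vector to a basis vector or to zero. This reduces the problem to the moment generating function of a scalar sum.

(iii) For the lower bound, we show that under a uniform prior each entry is estimated accurately with probability at most $1/4$. Markov's inequality finishes the proof.

The only outside results used are the singular value decomposition, the Eckart–Young theorem, Taylor's theorem, the inequalities of Jensen and Markov, and basic properties of the normal distribution. Related earlier ideas are credited beside each proof.

## 2. Methods

### 2.1 Problem setup

We write $\langle M,B\rangle=\operatorname{tr}(M^TB)$. The Frobenius, operator, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The singular values of $M$ are $\Lambda_1(M)\ge\Lambda_2(M)\ge\cdots$.

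The data are $N$ pairs $(X_t,y_t)$ with

$$y_t=\langle X_t,M\rangle+\xi_t,\qquad t=1,\dots,N. \tag{2.1}$$

The masks $X_t$ are i.i.d. and uniform over the $np$ matrices with one entry equal to $1$ and all others $0$. The errors $\xi_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the masks. We denote the law of the data by $\mathbb P_M$.

Let $Y=\sum_ty_tX_t$ and $R=(np/N)Y$, so that $\mathbb ER=M$. The estimator is the minimizer of $\frac1{np}\|B-R\|_F^2+\lambda\|B\|_*$ over $B$. We use it only in its explicit form (Koltchinskii et al., 2011, equation (3.2)): if $R=\sum_j\Lambda_j(R)u_jv_j^T$ is a singular value decomposition, then

$$\widehat M=\sum_j(\Lambda_j(R)-\tau)_+\,u_jv_j^T,\qquad \tau=\lambda np/2. \tag{2.2}$$

### 2.2 Non-linearly Embeddable Matrices

Following Xiang et al. (2021), we call $M$ *$\mathcal F$-embeddable* if $m_{ij}=f_j(\theta_i)$ for some functions $f_1,\dots,f_p$ in the class $\mathcal F$ and some points $\theta_1,\dots,\theta_n$ in their domain.

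For integers $L,K\ge1$ and $\gamma>0$, let $\mathcal F(L,\gamma,K)$ consist of the $L$ times differentiable functions on $[0,1]^K$ whose partial derivatives of order $L$ are all bounded by $\gamma$ in absolute value. Let $\mathcal M(L,\gamma,K)$ be the set of $\mathcal F(L,\gamma,K)$-embeddable $n\times p$ matrices. Throughout,

$$\alpha=\frac{2L}{2L+K},\qquad \delta=\frac{(n\vee p)\log(n+p)}{N}.$$

### 2.3 Approximation of Embeddable Matrices

For a class $\mathcal F$, let $J(\epsilon)$ be the smallest dimension of a linear space of functions containing, for each $f\in\mathcal F$, some $g$ with $\|f-g\|_\infty\le\epsilon$. Condition 1 of Xiang et al. defines a number $J^*(\epsilon)$ by the same requirement, with extra constraints on the spanning functions and the coefficients. Hence $J(\epsilon)\le J^*(\epsilon)$.

If $M$ is $\mathcal F$-embeddable, replacing each $f_j$ by its approximation gives a matrix $M^\epsilon$ with

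$$\operatorname{rank}(M^\epsilon)\le J(\epsilon),\qquad \|M^\epsilon-M\|_\infty\le\epsilon. \tag{2.3}$$

Smoothness enters only through the next lemma. Its first part serves the upper bound and its second part the lower bound.

**Lemma 1.** *There is $c_1>0$, depending only on $L$ and $K$, such that the following hold for every integer $q\ge1$.*

*(i) For each $M\in\mathcal M(L,\gamma,K)$ there is a matrix $M'$ of rank at most $(Lq)^K$ with $\|M'-M\|_\infty\le\gamma(K/q)^L$.*

*(ii) Every $n\times p$ matrix $M$ with at most $q^K$ distinct rows and $\|M\|_\infty\le c_1\gamma q^{-L}$ belongs to $\mathcal M(L,\gamma,K)$.*

The proof is in Appendix A.

## 3. Consistency

We first state an oracle inequality that holds for every $M$.

**Theorem 1.** *Assume model (2.1) with $N\ge\frac12(n\wedge p)\log(n+p)$. Take any $C_2\ge12(\|M\|_\infty^2+\sigma^2)^{1/2}$ and set*

$$\lambda=C_2\sqrt{\frac{\log(n+p)}{N(n\wedge p)}}.$$

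*With probability at least $1-(n+p)^{-1}$, simultaneously for all $M'\in\mathbb R^{n\times p}$,*

$$\frac1{np}\|\widehat M-M\|_F^2\le C_2^2\,\delta\operatorname{rank}(M')+\frac1{np}\|M'-M\|_F^2. \tag{3.1}$$

*In particular, if $M$ is $\mathcal F$-embeddable, then on the same event, for all $\epsilon>0$,*

$$\frac1{np}\|\widehat M-M\|_F^2\le C_2^2\,\frac{(n\vee p)\log(n+p)}N\,J(\epsilon)+\epsilon^2. \tag{3.2}$$

The proof is in Appendix B. This result contains Theorem 1 of Xiang et al. Their version assumes $N\ge(n\wedge p)\log^2(n+p)$, which implies our condition because $\log2>1/2$. It also has the larger quantity $\big(\frac{1+\sqrt2}2\big)^2J^*(\epsilon)$ in place of $J(\epsilon)$, and failure probability $2(n+p)^{-1}$.

Combining (3.1) with Lemma 1(i) gives their Theorem 2, with an explicit constant.

**Theorem 2.** *Under the assumptions of Theorem 1, let $M\in\mathcal M(L,\gamma,K)$. With probability at least $1-(n+p)^{-1}$,*

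$$\frac1{np}\|\widehat M-M\|_F^2\le\big\{(2L)^KC_2^2+\gamma^2K^{2L}\big\}\left[\frac{(n\vee p)\log(n+p)}N\right]^{\frac{2L}{2L+K}}. \tag{3.3}$$

The proof is in Appendix C.

## 4. Minimax Lower Bound

The lower bound is easiest to prove in a form that holds for all $n$, $p$ and $N$. The infima below are over all estimators.

**Theorem 3.** *There is $A_0>0$, depending only on $K,L,\gamma,\sigma^2$, such that for all $n,p,N\ge1$,*

$$\inf_{\widetilde M}\sup_{M\in\mathcal M(L,\gamma,K)}\mathbb P_M\left(\frac1{np}\|\widetilde M-M\|_F^2>A_0\min\Big\{1,\Big(\frac pN\Big)^{\alpha},\frac{np}N\Big\}\right)\ge\frac12. \tag{4.1}$$

*Consequently, for any $c',c''>0$ there is $A>0$, depending only on $A_0,c',c''$ and $\kappa=n/p$, such that*

$$\inf_{\widetilde M}\sup_{M\in\mathcal M(L,\gamma,K)}\mathbb P_M\left(\frac1{np}\|\widetilde M-M\|_F^2>A\Big(\frac{n\vee p}N\Big)^{\frac{2L}{2L+K}}\right)\ge\frac12 \tag{4.2}$$

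*whenever $c'(n\vee p)\le N\le c''(n\vee p)\,n^{(2L+K)/K}$.*

The proof is in Appendix D. Theorem 3 of Xiang et al. is (4.2) with $c'=c_0^{-(2L+K)/K}$ and $c''=0.48^{2L+K}c'$, where $c_0$ is their constant. Our proof uses only matrices with $\|M\|_\infty\le c_1\gamma$, over which Theorem 2 holds with a single choice of $C_2$. Thus $\widehat M$ is minimax rate optimal, up to the logarithm, wherever the two ranges of $N$ overlap.

## 5. Discussion

The three arguments are independent of one another. The deterministic bound (Lemma 2) is attained for every $M$, so it cannot be improved using only the operator norm of the noise. The lower bound needs no divisibility assumption on $n$ and no minimum size for $p$.

The logarithm in the upper bound comes only from the noise bound (Lemma 3). For independently sampled entries, sharper random matrix estimates remove such factors (Klopp, 2015; Bandeira and van Handel, 2016; Xu, 2018). We have not pursued this, since those estimates need longer proofs.

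# Supplementary Materials

## A. Proof of Lemma 1

Both constructions are standard. Piecewise polynomial approximation goes back to Birman and Solomjak (1967), and is used in this way by Xu (2018) and Xiang et al. (2021). For bump functions, see Tsybakov (2009). Since we may choose the embedding, we place each row at the centre of a bump, which removes the need for Riemann sums.

*Proof.* Partition $[0,1]^K$ into $q^K$ cubes of side $1/q$.

(i) On the cube with centre $z$, replace $f\in\mathcal F(L,\gamma,K)$ by its Taylor polynomial of degree $L-1$ at $z$. The error at $x$ is at most $\gamma\|x-z\|_1^L/L!\le\gamma(K/q)^L$. These piecewise polynomials lie in a space of dimension at most $L^Kq^K$, so (2.3) applies.

(ii) Fix a smooth function $\varphi$ with compact support in $(-1/2,1/2)^K$ and $\varphi(0)=1$. Let $1/c_1$ bound the absolute values of its partial derivatives of order $L$. Assign the distinct rows of $M$ to distinct centres, and let $\theta_i$ be the centre assigned to row $i$. Write $(w_{z1},\dots,w_{zp})$ for the row assigned to $z$, taken to be zero if there is none. Set

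$$f_j(x)=\sum_zw_{zj}\,\varphi(q(x-z)).$$

The summands have disjoint supports. Hence $f_j(\theta_i)=m_{ij}$, and the partial derivatives of $f_j$ of order $L$ are bounded by $\|M\|_\infty q^L/c_1\le\gamma$. ∎

## B. Deriving the Consistency

We need two lemmas. Lemma 2 bounds the error when the threshold $\tau$ is at least $\|R-M\|_{op}$. Lemma 3 shows that this happens with high probability.

**Lemma 2.** *If $\|R-M\|_{op}\le\tau$, then for every integer $0\le r\le n\wedge p$,*

$$\|\widehat M-M\|_F^2\le4\tau^2r+\sum_{j>r}\Lambda_j(M)^2.$$

*Proof.* Put $E=R-M$ and $Z=R-\widehat M=\sum_j(\Lambda_j(R)\wedge\tau)u_jv_j^T$. Both have operator norm at most $\tau$. After orthogonal changes of basis in $\mathbb R^n$ and $\mathbb R^p$, we may assume that $M$ is diagonal with $m_{jj}=\Lambda_j(M)$. Split all matrices after the first $r$ rows and columns, and write

$$M=\begin{pmatrix}M_1&0\\0&M_2\end{pmatrix},\quad E=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},\quad B=\begin{pmatrix}M_1&0\\0&0\end{pmatrix},\quad W=\begin{pmatrix}\tau I_r&0\\0&E_{22}\end{pmatrix}.$$

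Then $\|W\|_{op}\le\tau$. Let $B'=R-W$. The closed Frobenius ball having the segment from $B$ to $B'$ as a diameter is

$$\{H:\langle H-B,\,B'-H\rangle\ge0\}.$$

It contains $\widehat M$. Indeed $B'-\widehat M=Z-W$, and

$$\langle\widehat M-B,\,Z-W\rangle=\sum_j(\Lambda_j(R)-\tau)_+(\tau-u_j^TWv_j)+\sum_{j\le r}m_{jj}(\tau-z_{jj})\ge0. \tag{B.1}$$

It also contains $M$. The matrix $M-B$ vanishes outside the lower right block and $B'-M=E-W$ vanishes inside it, so the two are orthogonal. Therefore

$$\|\widehat M-M\|_F^2\le\|B'-B\|_F^2=\|E-W\|_F^2+\sum_{j>r}\Lambda_j(M)^2.$$

Each nonzero entry of $E-W$ lies in row $j$ or column $j$ for some $j\le r$. The rows and columns of $E$ have Euclidean length at most $\tau$, so

$$\|E-W\|_F^2\le\sum_{j\le r}\big\{(e_{jj}-\tau)^2+2(\tau^2-e_{jj}^2)\big\}=\sum_{j\le r}\big\{4\tau^2-(e_{jj}+\tau)^2\big\}\le4\tau^2r.\qquad∎$$

**Remark.** Koltchinskii et al. (2011, Theorem 1) prove this bound with $(1+\sqrt2)^2$ in place of $4$. Inequality (B.1) is an instance of the monotonicity from which they also start, and reading it as membership in a ball is familiar from the theory of proximal maps (Moreau, 1965). The saving comes from putting the noise block $E_{22}$ into $W$, which places $M$ in the same ball.

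The best $r$ gives the bound $\sum_j(\Lambda_j(M)\wedge2\tau)^2$. This is attained when $E$ is diagonal with entries $-\tau$ in the bases above.

**Lemma 3.** *Let $d=n+p$, $\nu=n\wedge p$, $a=\|M\|_\infty$ and $b=(a^2+\sigma^2)^{1/2}$. If $N\ge\frac12\nu\log d$, then with probability at least $1-1/d$,*

$$\|Y-\mathbb EY\|_{op}\le6b\sqrt{N\log(d)/\nu}.$$

*Proof.* Let $\zeta_t$ be uniform random signs and let $\beta_t$ be Bernoulli$(1/\nu)$ variables, independent of each other and of the data. Put $\eta_t=\zeta_t(a+\xi_t)$ and

$$G_t=\begin{pmatrix}0&X_t\\X_t^T&0\end{pmatrix},\qquad S=\sum_{t=1}^N\zeta_ty_tG_t,\qquad T=\sum_{t=1}^N\beta_t\eta_t.$$

We claim that the moments of the $d\times d$ matrix $S$ are controlled by those of the scalar $T$:

$$\mathbb E\operatorname{tr}S^k\le d\,\mathbb ET^k\qquad\text{for all }k\ge0. \tag{B.2}$$

Each $G_t$ sends a given standard basis vector either to a standard basis vector or to zero. The first outcome has probability $1/n$ or $1/p$, hence at most $1/\nu$. Fix indices $t_1,\dots,t_k$ taking $\ell$ distinct values, and apply $G_{t_1},\dots,G_{t_k}$ in turn to a standard basis vector. Whenever an index appears for the first time, its matrix is independent of the current vector. So the final vector is nonzero with probability at most $\nu^{-\ell}$. Summing over the $d$ starting vectors, we find that $\operatorname{tr}(G_{t_k}\cdots G_{t_1})$ is nonnegative and

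$$\mathbb E\operatorname{tr}(G_{t_k}\cdots G_{t_1})\le d\,\nu^{-\ell}=d\,\mathbb E(\beta_{t_1}\cdots\beta_{t_k}).$$

Given the masks, the variables $\zeta_ty_t$ are independent. Their odd moments vanish, as do those of $\eta_t$. Their even moments are at most those of $\eta_t$, because $\mathbb E(\mu+\xi_t)^{2j}$ is a polynomial in $\mu^2$ with nonnegative coefficients. Thus

$$0\le\mathbb E(\zeta_{t_1}y_{t_1}\cdots\zeta_{t_k}y_{t_k}\mid X_1,\dots,X_N)\le\mathbb E(\eta_{t_1}\cdots\eta_{t_k}).$$

Expanding $S^k$ and $T^k$ and comparing term by term gives (B.2).

Now let $s=b^{-1}\sqrt{\nu\log(d)/N}$, so that $s^2b^2\le2$. Then

$$\mathbb Ee^{s\eta_t}=\cosh(sa)\,e^{s^2\sigma^2/2}\le e^{s^2b^2/2}\le1+s^2b^2.$$

We sum (B.2) with weights $s^k/k!$, which is justified since $\|S\|_{op}$ and $|T|$ have finite exponential moments. This gives

$$\mathbb E\operatorname{tr}e^{sS}\le d\,\mathbb Ee^{sT}\le d\,(1+s^2b^2/\nu)^N\le d^2.$$

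Finally, we symmetrize. Let $(X_t',y_t')$ be an independent copy of the data. Jensen's inequality and the symmetry of $y_tX_t-y_t'X_t'$ give the first step below, and convexity gives the second:

$$\mathbb Ee^{\frac s2\|Y-\mathbb EY\|_{op}}\le\mathbb Ee^{\frac s2\|\sum_t\zeta_t(y_tX_t-y_t'X_t')\|_{op}}\le\mathbb Ee^{s\|\sum_t\zeta_ty_tX_t\|_{op}}\le\mathbb E\operatorname{tr}e^{sS}\le d^2.$$

The third step holds because $\|\sum_t\zeta_ty_tX_t\|_{op}$ is the largest eigenvalue of $S$. By Markov's inequality, $\|Y-\mathbb EY\|_{op}$ exceeds $6\log(d)/s$ with probability at most $1/d$. ∎

**Remark.** The symmetric dilation and the trace exponential are standard devices (Tropp, 2015). Comparisons of trace moments also have precedents. Bandeira and van Handel (2016) count walks to compare with a smaller Wigner matrix, and Boedihardjo (2015) uses trace inequalities to compare sums of positive semidefinite matrices with scalar sums. For mask matrices, independence alone is enough.

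*Proof of Theorem 1.* Since $R-M=(np/N)(Y-\mathbb EY)$ and $C_2\ge12b$, on the event of Lemma 3 we have

$$\|R-M\|_{op}\le6b\,np\sqrt{\frac{\log d}{N\nu}}\le\frac{\lambda np}2=\tau.$$

Apply Lemma 2 with $r=\operatorname{rank}(M')$. The Eckart–Young theorem states that $\sum_{j>r}\Lambda_j(M)^2\le\|M'-M\|_F^2$. Also $4\tau^2/(np)=C_2^2\delta$. This proves (3.1), and (3.2) follows from (2.3). ∎

## C. Proof of Theorem 2

*Proof.* We work on the event where (3.1) holds. If $\delta>1$, take $M'=0$. The error is then at most $\|M\|_\infty^2\le C_2^2\delta^\alpha$.

If $\delta\le1$, take $M'$ from Lemma 1(i) with $q=\lceil\delta^{-1/(2L+K)}\rceil\le2\delta^{-1/(2L+K)}$. Then

$$\frac1{np}\|\widehat M-M\|_F^2\le C_2^2\delta(Lq)^K+\gamma^2(K/q)^{2L}\le\big\{(2L)^KC_2^2+\gamma^2K^{2L}\big\}\delta^\alpha.\qquad∎$$

## D. Deriving the Minimax Lower Bound

We vary one parameter at a time, as in the method of Assouad (1983). McRae and Davenport (2019) use that method for matrix completion, and matrices with repeated blocks appear in the lower bound of Koltchinskii et al. (2011). We use a uniform prior in place of a two-point prior, so that probability $1/2$ follows from a first moment alone.

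Recall that the total variation distance between $N(\mu,\sigma^2I)$ and $N(\mu',\sigma^2I)$ is

$$2\Phi\Big(\frac{\|\mu-\mu'\|_2}{2\sigma}\Big)-1\le\frac{\|\mu-\mu'\|_2}{2\sigma}, \tag{D.1}$$

where $\Phi$ is the standard normal distribution function.

*Proof of Theorem 3.* Set

$$q=\big\lceil(N/p)^{1/(2L+K)}\big\rceil,\qquad r=n\wedge q^K,\qquad h^2=\min\Big\{c_1^2\gamma^2q^{-2L},\ \frac{\sigma^2rp}{32N}\Big\}.$$

Divide the rows into $r$ groups, each of size at most $\lceil n/r\rceil\le2n/r$. A *block* is the set of entries in one group and one column. Let $M$ be constant on each block, with independent values uniform on $[-h,h]$. By Lemma 1(ii), $M$ always lies in $\mathcal M(L,\gamma,K)$.

Fix an estimator $\widetilde M$, and call the entry $(i,j)$ *accurate* if $|\widetilde m_{ij}-m_{ij}|\le h/8$. Let $M^0$ be $M$ with the block containing $(i,j)$ set to zero. If the data were drawn from $\mathbb P_{M^0}$, then $\widetilde m_{ij}$ would be independent of the uniform variable $m_{ij}$. The entry would then be accurate with probability at most $1/8$.

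Let $V$ be the number of observations falling in this block, so that $\mathbb EV\le2N/(rp)$. Conditioning on the masks and using (D.1), we obtain for every value of $M$

$$\operatorname{TV}(\mathbb P_M,\mathbb P_{M^0})\le\frac{h\,\mathbb E\sqrt V}{2\sigma}\le\frac h{2\sigma}\sqrt{\frac{2N}{rp}}\le\frac18.$$

Hence, with data drawn from $\mathbb P_M$, each entry is accurate with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ fewer than half of the entries are accurate, and in that case

$$\frac1{np}\|\widetilde M-M\|_F^2>\frac{h^2}{128}.$$

This probability is an average over the prior, so the supremum over $\mathcal M(L,\gamma,K)$ is also at least $1/2$.

It remains to bound $h$ from below. The choice of $q$ gives $q^{-2L}\ge4^{-L}\min\{1,(p/N)^\alpha\}$ and $rp/N\ge\min\{np/N,(p/N)^\alpha\}$. This proves (4.1) with

$$A_0=\tfrac1{128}\min\{4^{-L}c_1^2\gamma^2,\ \sigma^2/32\}.$$

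For (4.2), put $\rho=(n\vee p)/N$ and $\bar\kappa=\kappa\vee1$, so that $p/N=\rho/\bar\kappa$. The two conditions on $N$ say that $c'\rho\le1$ and $n\ge(c''\rho)^{\alpha-1}$. Therefore

$$\min\Big\{1,\Big(\frac pN\Big)^\alpha,\frac{np}N\Big\}\ge\min\Big\{(c')^\alpha,\ \bar\kappa^{-\alpha},\ \frac{(c'')^{\alpha-1}}{\bar\kappa}\Big\}\,\rho^\alpha,$$

and (4.2) follows from (4.1). ∎
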